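# Forecasting Alarms to Compete with Product Mixtures on Every Large Alarm Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Alarm clustering looks for large groups of intrusion detection alarms that share a root cause, so that future alarms of the same kind need no human attention. Finding the best cluster is NP-hard. We show that its predictive value can be obtained without finding it.

Consider $N\ge (mnk/\varepsilon)^{c\log(k/\varepsilon)}$ alarms, each with $n$ attributes of $m$ possible values, where $c$ is an absolute constant. We give a randomized algorithm that forecasts each alarm before it arrives, in time polynomial in $N$. The alarms may be chosen by an adversary who sees everything except the current random choices. With high probability, on *every* subset that holds a fraction $\alpha\ge\varepsilon$ of the alarms, the average logarithmic loss exceeds that of the best mixture of $k$ product distributions for that subset by at most $\ln(1/\alpha)+\varepsilon$.

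It follows that such mixtures can be learned improperly and agnostically, to additive error $\varepsilon$ in Kullback–Leibler divergence, in quasi-polynomial time. We also derive guarantees for alarm filtering and for the recovery of root causes with independent attributes.

## 1. Introduction

Julisch [1] observed that a few persistent root causes produce most intrusion detection alarms. He proposed to find a large cluster of similar alarms, to summarize it by a generalized alarm, and to use the summary to reduce the future alarm load. He proved that optimal clustering is NP-hard and gave a heuristic without a quality guarantee.

The cluster is a means to an end, which is to recognize routine alarms when they come again. We ask whether an efficient algorithm can do this as well as an analyst who knows the best clusters. There are three difficulties:

- The best cluster is hard to compute.
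- Real logs need not follow any generative model, and they change over time.
- An attacker can inject alarms, possibly far more than any root cause produces.

We give a positive answer that allows for all three. The algorithm issues a probability distribution before each alarm, and it is charged the logarithmic loss. The analyst sees the whole log, selects any cluster that holds a fraction $\alpha\ge\varepsilon$ of it, and explains that cluster by a mixture of $k$ product distributions. This benchmark includes the uniform distribution on any generalized alarm, under any taxonomies. On a sufficiently long log, the analyst gains at most $\ln(1/\alpha)+\varepsilon$ per alarm. The bound does not depend on the number of attributes.

The paper makes three contributions. First, Theorem 1 proves this guarantee for all alarm sequences that are chosen without knowledge of the algorithm's current random choices. The required log length is $(mnk/\varepsilon)^{O(\log(k/\varepsilon))}$, and the running time is polynomial in the log length. Second, Theorem 2 learns a single model with the same guarantee from independent samples of an arbitrary distribution. Third, we apply these theorems to filtering and to root cause discovery.

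The algorithm is *improper*: its output is neither a cluster nor a mixture of $k$ products. The results are theoretical, and the constants are far too large for deployment.

### 1.1. Related Work

Alarm clustering contains the Minimum $k$-Union problem for sets of equal size. Chlamtáč, Dinitz and Makarychev [2] give polynomial approximation ratios for Minimum $k$-Union, together with conditional evidence that they are tight. This is a reason to study the purpose of clustering directly.

Mixtures of $k$ product distributions have mostly been studied under the assumption that the data come from such a mixture. For binary attributes, Feldman, O'Donnell and Servedio [3] learn them with a running time whose exponent is $O(k^3)$. Chen and Moitra [4] reduce the exponent to $O(k^2)$, and to $O(\log k)$ for mixtures of subcubes. Gordon et al. [5] identify the components under a separation assumption. Theorem 2 has exponent $O(\log(k/\varepsilon))$ for general products and assumes nothing about the data distribution. Unlike these works, it does not return a mixture.

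Diakonikolas et al. [6] learn a mixture of two balanced binary products when a small fraction of the data is corrupted. List-decodable estimation [7, 8] tolerates a majority of outliers and recovers means under moment assumptions on the inliers. We know of no earlier efficient algorithm with an additive guarantee in logarithmic loss against product mixtures on arbitrary data.

Gao et al. [9] compute small sets of large probability for arbitrary distributions, in competition with Euclidean balls. They show that improper outputs can evade hardness. De, Diakonikolas and Servedio [10] learn from uniformly random satisfying assignments of a DNF formula. Our filtering corollary is in the spirit of these works.

Several ingredients of our proof are borrowed. Forecasting so as to pass a family of tests is the method of multicalibration [11] and its online form [12]. Our inner loop solves an expected variational inequality [13]. Gatmiry, Kelner and Lee [14] use localized low-degree polynomials along a generative process to learn Gaussian mixtures. Gopalan and Yehudayoff [15] control long products through elementary symmetric polynomials, and we need Tao's sharp form [16] of their inequality. Bounds on expected likelihood ratios as a form of optimality go back to Bell and Cover [17]. The new step is to localize the tests around *earlier forecasts*, and to prove that these tests control the likelihood ratio of every product distribution.

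### 1.2. Paper Overview

Section 2 defines the forecasting problem and states the theorems. Section 3 presents the algorithm. Section 4 derives consequences for alarm handling and discusses optimality. Section 5 concludes. Appendix A completes the proofs.

## 2. A Framework for Alarm Forecasting

### 2.1. Introduction and Background

A generalized alarm specifies a set of admissible values for each attribute. It is therefore a product set $\Gamma=\Gamma_1\times\dots\times\Gamma_n$. In [1], each $\Gamma_i$ is a node of a tree-shaped taxonomy. We allow arbitrary sets, which covers DAG-shaped taxonomies as well.

The uniform distribution on $\Gamma$ has logarithmic loss $\ln|\Gamma|$ on every matching alarm. Suppose that the taxonomies are complete $b$-ary trees with the alarm values at their leaves, and that $\Gamma$ is the most specific generalized alarm covering a cluster $C$. Then $\ln|\Gamma|=\Delta(C)\ln b$, where $\Delta(C)$ is the dissipation minimized in [1]. In this case, competing in logarithmic loss means competing with the objective of alarm clustering.

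### 2.2. Notation

An alarm is a point $x\in\Omega=[m]^n$, where $m,n\ge2$. An alarm log is a sequence $x^1,\dots,x^N$, and a *cluster* is any set $C\subseteq[N]$.

A *product* is a distribution $p(x)=\prod_i p_i(x_i)$. A *$k$-mixture* is a convex combination of at most $k$ products. We write $\mathrm{KL}$ for Kullback–Leibler divergence, with natural logarithms.

Running times count real arithmetic operations, including comparisons, square roots, logarithms and exponentials. Throughout, $k\ge1$, $0<\varepsilon\le1/2$, and
$$N_0=(mnk/\varepsilon)^{c\ln(k/\varepsilon)}$$
for a sufficiently large absolute constant $c$.

### 2.3. Forecasts and Alarm Clusters

**Definition 1 (Alarm Forecasting Problem).** At each step $\tau=1,\dots,N$, the algorithm makes fresh random choices and fixes a distribution $q_\tau$ on $\Omega$. It then receives $x^\tau$ and incurs the loss $\ln(1/q_\tau(x^\tau))$. The alarm $x^\tau$ may depend on everything that happened before step $\tau$, but not on the random choices of step $\tau$.

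**Theorem 1.** *For every $N\ge N_0$, there is a forecasting algorithm with running time $N^{O(1)}$ for which the following holds with probability at least $1-1/N$. For every cluster $C$ with $|C|\ge\varepsilon N$ and every $k$-mixture $P$,*
$$\frac1{|C|}\sum_{\tau\in C}\ln\frac{P(x^\tau)}{q_\tau(x^\tau)}\le\ln\frac N{|C|}+\varepsilon. \tag{1}$$
*Each $q_\tau$ can be evaluated and sampled in time $N^{O(1)}$.*

Both $C$ and $P$ may be chosen after the run. For $C=[N]$, the average regret against the best $k$-mixture is at most $\varepsilon$.

For independent alarms, we can return one model. Call a distribution $\sigma$ an *$\alpha$-part* of $\mu$ if $\alpha\sigma(x)\le\mu(x)$ for all $x$.

**Theorem 2.** *Let $\mu$ be any distribution on $\Omega$. From $N\ge N_0$ independent samples of $\mu$, one can compute in time $N^{O(1)}$ a distribution $q$ for which the following holds with probability at least $1-2/N$. For every $\alpha\ge\varepsilon$, every $\alpha$-part $\sigma$ of $\mu$ and every $k$-mixture $P$,*
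$$\mathrm{KL}(\sigma\|q)\le\mathrm{KL}(\sigma\|P)+\ln(1/\alpha)+\varepsilon. \tag{2}$$
*The conditional distributions $q(\cdot\mid x_1,\dots,x_{i-1})$ can be computed in time $N^{O(1)}$.*

The case $\alpha=1$ is agnostic maximum likelihood estimation. The case $\sigma=P$ says that a $k$-mixture is learned to within $\ln(1/\alpha)+\varepsilon$ even if a fraction $1-\alpha$ of the stream comes from an arbitrary source.

*Proof:* Section 3 constructs forecasts that pass a family of tests. Appendix A derives both theorems from this property. □

## 3. Algorithm for Alarm Forecasting

The algorithm predicts an alarm one attribute at a time. It regards two alarms as similar if it issued similar forecasts for them. Around each past alarm, it keeps its forecast errors nearly uncorrelated with all low-degree polynomials.

**Parameters.** Let $c_0\ge1$ be the absolute constant in inequality (5) of Appendix A. Set
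$$\delta=\frac{\varepsilon^2}{12k},\qquad \eta=\frac{\delta}{8mn^2},\qquad \Lambda=\eta^{-1/2},\qquad R=64c_0^2,$$
$$t=\lceil c_1\ln(1/\delta)\rceil,\qquad r_0=128^2\cdot768\,Rt,\qquad t'=\lceil104Rr_0\rceil,$$
$$D=3t'+2,\qquad \beta=(mn/\delta)^{-c_2D},\qquad I=\lceil2m/\beta^2\rceil.$$
The absolute constants $c_1,c_2,c$ are taken sufficiently large, in this order. In particular, $t\ge16R$ and $D=O(\log(k/\varepsilon))$. The *radii* are the numbers $2^jr_0$ for $0\le j\le J$, where $J=\lceil\log_2(3n)\rceil$.

**Forecasts and features.** After reading $x_1,\dots,x_{i-1}$, the algorithm chooses a distribution $f_i$ on $[m]$. Put $F_i(a)=f_i(a)+\eta$. The *features* of attribute $i$ are the $2m$ numbers
$$\sqrt{F_i(a)}\quad\text{and}\quad \mathbf 1[x_i=a]\big/\sqrt{F_i(a)}\qquad(a\in[m]).$$
They lie in $[0,\Lambda]$. We add a superscript for the step when needed.

**Similarity.** For an *anchor* $y\in[N]$ and a radius $r$, let $\chi_i=1$ at step $\tau$ if
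$$\tau>y\quad\text{and}\quad\sum_{j<i}\Big\|\sqrt{F_j^\tau}-\sqrt{F_j^y}\Big\|_2^2\le4r,$$
and let $\chi_i=0$ otherwise. Then $\chi_1\ge\dots\ge\chi_n$, and $\chi_i$ is known before $f_i$ is chosen.

**Tests.** A test for attribute $i$ consists of an anchor, a radius, a sign, and a monomial $G$ of degree at most $D$ in the features of attributes $1,\dots,i$. Its value is
$$b(f,a)=\pm\chi_i\,G/\Lambda^D,$$
where $G$ is evaluated with $f_i=f$ and $x_i=a$. Its *residual* at the current step is
$$b(f_i,x_i)-\sum_a f_i(a)\,b(f_i,a)\in[-1,1].$$
Each attribute has $M\le2N(J+1)(2mn+1)^D$ tests, and each test carries a weight. Let $g(f)\in[-1,1]^m$ be the weighted mean of the vectors $b(f,\cdot)$ over the tests for the current attribute. Proj denotes Euclidean projection onto the probability simplex.

```
 1: give every test the weight 1;
 2: for τ = 1,...,N do {
 3:    draw l_1,...,l_n independently and uniformly from [I];
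 4:    for i = 1,...,n do {
 5:       f(1) := the uniform distribution on [m];
 6:       for l = 1,...,I do
             f(l+1) := Proj( f(l) + (β/m) g(f(l)) );
 7:       f_i := f(l_i);
 8:       read attribute i of the current alarm;
 9:    }
10:    multiply each test's weight by exp(β · its residual);
11: }
```
**Figure 1. Alarm forecasting algorithm.**

Once line 3 has been executed, $F_i$ is a function of $x_1,\dots,x_{i-1}$ for every possible alarm $x$. Hence
$$q_\tau(x)=\prod_{i=1}^n\frac{F_i(x_i)}{1+m\eta}$$
is a probability distribution that is fixed before $x^\tau$ is read. Running the algorithm, evaluating $q_\tau$ and sampling from it all take time $N^{O(1)}$.

We write $\operatorname{avg}$ for the average over the $N$ steps. For a quantity that depends on attributes $1,\dots,i$ at one step, $\mathbb E_i$ denotes its expectation when $x_i$ is replaced by a draw from $f_i$. The earlier attribute values and the forecasts $f_1,\dots,f_i$ stay fixed. For a polynomial $\Psi$, let $\|\Psi\|$ be the sum of the absolute values of its coefficients.

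**Lemma 1.** *With probability at least $1-1/N$, for every $i$, every anchor, every radius, and every polynomial $\Psi$ of degree at most $D$ in the features of attributes $1,\dots,i$,*
$$\big|\operatorname{avg}\chi_i(\Psi-\mathbb E_i\Psi)\big|\le3\beta\Lambda^D\|\Psi\|. \tag{3}$$

*Proof:* Let $\mathbf 1_a$ be a vertex of the simplex, and put $\zeta=\beta/m$. Projection does not increase the distance to $\mathbf 1_a$, so
$$\|f^{(l+1)}-\mathbf 1_a\|_2^2\le\|f^{(l)}-\mathbf 1_a\|_2^2-2\zeta\langle g(f^{(l)}),\mathbf 1_a-f^{(l)}\rangle+\zeta^2m.$$
Summing over $l$ gives, for every $a$,
$$\frac1I\sum_{l=1}^I\langle g(f^{(l)}),\mathbf 1_a-f^{(l)}\rangle\le\frac1{\zeta I}+\frac{\zeta m}2\le\beta. \tag{4}$$

Fix $i$. Condition on the earlier steps, on $x^\tau$, and on $l_1,\dots,l_{i-1}$. The index $l_i$ is still uniform. By (4), the weighted mean residual of the tests for attribute $i$ has conditional expectation at most $\beta$.

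Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, the total weight of these tests grows in expectation by a factor of at most $1+2\beta^2$ per step. Its final expectation is at most $M\exp(2\beta^2N)$. By Markov's inequality, the probability that some test has total residual above $3\beta N$ is at most $M\exp(-\beta^2N)$.

For $N\ge N_0$ we have $nM\exp(-\beta^2N)\le1/N$. Both signs are tested, so (3) holds for monomials. It extends to polynomials by linearity. □

## 4. Consequences for Alarm Handling

### 4.1. Safe Filtering

Let $\nu$ be a known distribution that models the alarms of real attacks. The *risk* of a filter $\mathcal F\subseteq\Omega$ is $\nu(\mathcal F)$, the probability that it discards such an alarm. Given a budget $V>0$, we use at step $\tau$ the filter
$$\mathcal F_\tau=\{x:\nu(x)\le(2V/\varepsilon)\,q_\tau(x)\}.$$

**Corollary 1.** *Every $\mathcal F_\tau$ has risk at most $2V/\varepsilon$, whatever the log contains. Suppose further that $\nu$ is a $k_1$-mixture, that $k_1k_2\le k$, and that the conclusion of Theorem 1 holds. Let $\Gamma^1,\dots,\Gamma^{k_2}$ be any generalized alarms with $\sum_j\nu(\Gamma^j)\le V$. Then fewer than $\varepsilon N$ alarms match some $\Gamma^j$ and escape the filter.*

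*Proof:* Summing the inequality that defines $\mathcal F_\tau$ gives the risk bound.

Put $V'=\sum_j\nu(\Gamma^j)$. If $V'=0$, every matching alarm is filtered. Otherwise,
$$P(x)=\frac{\nu(x)}{V'}\sum_j\mathbf 1[x\in\Gamma^j]$$
is a $k$-mixture, because a product conditioned on a product set is a product. Let $C$ be the set of matching alarms that escape. On $C$ we have $P(x^\tau)/q_\tau(x^\tau)>2/\varepsilon$. If $|C|\ge\varepsilon N$, then (1) gives $\ln(2/\varepsilon)\le\ln(1/\varepsilon)+\varepsilon$. This is false for $\varepsilon\le1/2$. □

The budget may be exponentially small. The forecasts depend on neither $\nu$ nor $V$, so one run serves all such attack models and budgets. The risk bound concerns attacks drawn from $\nu$. It does not protect against an attacker who imitates routine alarms.

### 4.2. Root Cause Discovery

The model of Theorem 2 also describes individual root causes. Define the *profile* $q^x$ of an alarm $x$ to be the product whose $i$-th factor is $q(\cdot\mid x_1,\dots,x_{i-1})$.

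**Corollary 2.** *Suppose that the conclusion of Theorem 2 holds, and that a product $p$ is an $\alpha$-part of $\mu$ with $\alpha\ge\varepsilon$. Then*
$$\mathbb E_{x\sim p}\,\mathrm{KL}(p\|q^x)\le\ln(1/\alpha)+\varepsilon.$$
*Suppose further that the taxonomies are trees in which every child has at most half the leaves of its parent, and that $p$ is uniform on a generalized alarm $\Gamma$ made of taxonomy nodes. Then from $x\sim p$ one can compute a generalized alarm that differs from $\Gamma$ in at most $8(\ln(1/\alpha)+\varepsilon)$ attributes in expectation.*

*Proof:* By the chain rule, the expectation equals $\mathrm{KL}(p\|q)$. Apply (2) with $\sigma=P=p$.

For the second claim, round each factor of $q^x$ to the node whose uniform distribution is nearest in total variation. Distinct nodes are at distance at least $1/2$. A wrongly rounded factor is therefore at distance at least $1/4$ from $p_i$. By Pinsker's inequality, it contributes at least $1/8$ to $\mathrm{KL}(p\|q^x)$. □

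No separation between root causes is needed, and the rest of the stream is arbitrary.

### 4.3. Discussion

**The term $\ln(1/\alpha)$ is necessary.** Let $1/\alpha\le|\Omega|$ be an integer, and let $\mu$ be uniform on $1/\alpha$ alarms. Each point mass is a product and an $\alpha$-part of $\mu$. Every $q$ gives one of these alarms probability at most $\alpha$.

**A smaller exponent would speed up noisy parity detection.** Parities are a standard obstacle for mixture learning (see [4]). On $\{0,1\}^n$, let
$$\mu(x)=2^{-n}\Big(1+\tfrac12(-1)^{\sum_{i\in H}x_i}\Big)$$
for an unknown nonempty set $H$. This is a $2^{|H|}$-mixture, and its divergence from the uniform distribution exceeds $0.13$.

Suppose that $\mathrm{KL}(\mu\|q)\le0.05$, and put $q'=0.99q+0.01\cdot2^{-n}$. The statistic $\ln(2^nq')$ is bounded by $O(n)$ and has mean above $0.06$ under $\mu$. Under the uniform distribution, its mean is at most $0$ for every $q$. Hence a version of Theorem 2 with exponent $o(\log k)$ at $\varepsilon=0.05$ would detect noisy parities with exponent $o(|H|)$. Known algorithms have an exponent linear in $|H|$ [18]. This is conditional evidence for optimality in $k$, not an unconditional lower bound.

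## 5. Conclusion & Future Work

On sufficiently long logs, one efficient forecaster competes with every $k$-mixture on every large cluster at once. For fixed $k$ and $\varepsilon$, the necessary log length and running time are polynomial in $m$ and $n$. The NP-hardness of alarm clustering therefore does not prevent an algorithm from obtaining the predictive value of the best clusters.

Two questions remain:

- Can the benchmark include dependence between attributes within one root cause, for example Markov models of string attributes?
- Can a much smaller family of tests give a useful guarantee on logs of realistic size?

## A. Proofs of Theorems 1 and 2

For $K>0$, define
$$\varphi_K(z)=\begin{cases}z,&0\le z\le K,\\ K\,(1+\ln(z/K)),&z>K.\end{cases}$$
This function is nondecreasing in $z$ and in $K$. It is concave in $z$ and vanishes at $0$. Hence it is subadditive, and $\varphi_K(\lambda z)\le\lambda\varphi_K(z)$ for $\lambda\ge1$. For $K\ge1$ we also have $\varphi_K(z)\le K(1+\max(0,\ln z))$.

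From now on, $K=1/\delta$. Both theorems follow from one deterministic statement.

**Proposition 1.** *If $N\ge N_0$ and (3) holds, then every product $p$ satisfies*
$$\operatorname{avg}\varphi_K\big(p(x^\tau)/q_\tau(x^\tau)\big)\le1+\delta.$$

### A.1. Truncating a Product

Let $e_\ell$ be the $\ell$-th elementary symmetric polynomial of real numbers $\xi_1,\dots,\xi_n$, with $e_0=1$ and $e_\ell=0$ for $\ell>n$. Put $\bar e_\ell=e_\ell/\binom n\ell$ for $\ell\le n$. Tao [16] proves that, for an absolute constant $c'$ and all $1\le d<\ell\le n$,
$$|\bar e_\ell|^{1/\ell}\le c'\sqrt{\ell/d}\,\max\big(|\bar e_d|^{1/d},|\bar e_{d+1}|^{1/(d+1)}\big).$$
Since $n/j\le\binom nj^{1/j}\le3n/j$, there is an absolute constant $c_0\ge1$ such that, for all $\ell>d\ge1$,
$$|e_\ell|^{1/\ell}\le c_0\sqrt{d/\ell}\,\max\big(|e_d|^{1/d},|e_{d+1}|^{1/(d+1)}\big). \tag{5}$$

For an integer $d\ge3$, define
$$T=\sum_{\ell=0}^de_\ell,\qquad Q=\sum_{\ell=0}^{d+1}R^\ell e_\ell^2,\qquad Z=Q^{1/d}\ge1. \tag{6}$$

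**Lemma 2.** *Let $\Pi=\prod_i(1+\xi_i)$. Then $|T|\le2\sqrt Q$ and $|\Pi|\le\exp(dZ)$. If $Z\le8$, then $|\Pi-T|\le2^{-d/2}$.*

*Proof:* The first bound follows from Cauchy–Schwarz.

The maximum in (5) is at most $\sqrt{Z/R}$, and $R=64c_0^2$. So for $\ell>d$,
$$|e_\ell|\le2^{-\ell}\Big(\frac{dZ}{16\ell}\Big)^{\ell/2}\le2^{-\ell}\exp(dZ/32).$$
Thus $|\Pi-T|\le2^{-d}\exp(dZ/32)$, which is at most $2^{-d/2}$ if $Z\le8$.

In general, $\sqrt Q=Z^{d/2}\le\exp(dZ/2)$. Hence $|\Pi|\le3\exp(dZ/2)\le\exp(dZ)$. □

### A.2. Moments Around an Anchor

The next lemma shows that the log obeys the moment bounds that would hold if each attribute were drawn from its forecast.

**Lemma 3.** *Assume (3). Fix an anchor, a radius and an integer $3\le d\le t'$. For each $i$, let $\xi_i$ and $s_i$ be affine functions of the features of attribute $i$, of norm at most $4m$, where $s_i$ does not depend on $x_i$. Suppose that at every step*
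$$\mathbb E_i\xi_i^2\le s_i,\qquad|\mathbb E_i\xi_i|\le s_i,\qquad\sum_i\chi_is_i\le\frac d{8R}.$$
*Form $T,Q,Z$ as in (6) from $\chi_1\xi_1,\dots,\chi_n\xi_n$. Then:*

*(a) $\operatorname{avg}Z^d\le2^{d+1}$.*

*(b) If also $\mathbb E_i(1+\xi_i)^2\le1$ at every step and for every $i$, then $\operatorname{avg}T^2\le1+2\cdot4^{-d}$.*

*Proof:* Form $T_i$ and $Q_i$ from $\xi_1,\dots,\xi_i$, and put
$$w_i=\Big(1-\frac{4R}d\sum_{j\le i}s_j\Big)^d.$$
We use the potential $\Psi_i=w_iQ_i$ for (a), and $\Psi_i=T_i^2+4^{-d}w_iQ_i$ for (b). We first show that $\mathbb E_i\Psi_i\le\Psi_{i-1}$ whenever $\chi_i=1$.

If $\chi_i=1$, then all earlier indicators are $1$ as well. Hence
$$w_i\ge2^{-d}\qquad\text{and}\qquad w_i\le w_{i-1}\exp(-4Rs_i)\le\frac{w_{i-1}}{1+4Rs_i}.$$
Let $e_\ell$ refer to $\xi_1,\dots,\xi_{i-1}$. Appending $\xi_i$ changes $e_\ell$ into $e_\ell+\xi_ie_{\ell-1}$. By Cauchy–Schwarz,
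$$\mathbb E_iQ_i\le Q_{i-1}+s_i\sum_{\ell=1}^{d+1}R^\ell\big(2|e_\ell e_{\ell-1}|+e_{\ell-1}^2\big)\le\big(1+(2\sqrt R+R)s_i\big)Q_{i-1}.$$
Since $2\sqrt R+R\le3R$ and $w_i$ does not depend on $x_i$,
$$\mathbb E_i[w_iQ_i]\le w_{i-1}Q_{i-1}-R\,2^{-d}s_iQ_{i-1}. \tag{7}$$
This proves the claim for (a).

For (b), we have $T_i=(1+\xi_i)T_{i-1}-\xi_ie_d$. Moreover, $|T_{i-1}|\le2\sqrt{Q_{i-1}}$ and $|e_d|\le8^{-d}\sqrt{Q_{i-1}}$. Therefore
$$\mathbb E_iT_i^2\le T_{i-1}^2+4s_i|T_{i-1}e_d|+s_ie_d^2\le T_{i-1}^2+9\cdot8^{-d}s_iQ_{i-1}.$$
Adding $4^{-d}$ times (7) proves the claim, because $R\ge9$.

Now let $\iota=\sum_i\chi_i$. In both cases,
$$\Psi_\iota-\Psi_0=\sum_i\chi_i(\Psi_i-\Psi_{i-1})\le\sum_i\chi_i(\Psi_i-\mathbb E_i\Psi_i).$$
Each $\Psi_i$ is a polynomial in the features, of degree at most $3d+2\le D$. The norm is submultiplicative, so $\|e_\ell\|\le(4mn)^\ell$ and $\|w_i\|\le(1+16Rmn)^d$. Thus $\|\Psi_i\|\le(mn)^{O(D)}$. By (3) and the choice of $c_2$,
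$$\operatorname{avg}\Psi_\iota\le\Psi_0+3n\beta\Lambda^D(mn)^{O(D)}\le\Psi_0+4^{-d}.$$
For (a), use $\Psi_0=1$ and $\Psi_\iota\ge2^{-d}Q=2^{-d}Z^d$. For (b), use $\Psi_0=1+4^{-d}$ and $\Psi_\iota\ge T^2$. □

### A.3. Proof of Proposition 1

Fix a product $p$. At each step, define
$$u_i=\sqrt{\frac{p_i(x_i)}{F_i(x_i)}},\qquad v_i=u_i-1,\qquad U=\prod_iu_i^2,$$
$$h_i=\big\|\sqrt{p_i}-\sqrt{F_i}\big\|_2^2=2+m\eta-2\sum_a\sqrt{p_i(a)F_i(a)},\qquad A=\sum_ih_i.$$
Both $v_i$ and $h_i$ are affine in the features, with norms at most $m+1$ and $2m+3$. Also $0\le h_i\le3$, and $h_i$ does not depend on $x_i$. We claim that
$$\mathbb E_iu_i^2\le1,\qquad\mathbb E_iv_i^2\le h_i,\qquad|\mathbb E_iv_i+h_i/2|\le1/n. \tag{8}$$
The first two bounds follow from $f_i\le F_i$. For the third, substituting $f_i=F_i-\eta$ gives
$$\mathbb E_iv_i+\frac{h_i}2=\frac{m\eta}2-\eta\sum_a\sqrt{\frac{p_i(a)}{F_i(a)}}.$$
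The right side is a difference of two numbers in $[0,\sqrt{m\eta}]$, and $\sqrt{m\eta}\le1/n$.

**Choice of anchors.** Assign each step to the smallest radius $r$ with $A\le r$. Such a radius exists because $A\le3n$. For each radius $r$ that is used, let $y_r$ be the first step with $A\le r$. Consider the indicators $\chi_i$ for the anchor $y_r$ and the radius $r$. The triangle inequality gives two facts.

(i) At every step $\tau>y_r$ with $A\le r$, all $\chi_i$ equal $1$. Indeed, the vectors $(\sqrt{F_j^\tau})_j$ and $(\sqrt{F_j^{y_r}})_j$ are both within distance $\sqrt r$ of $(\sqrt{p_j})_j$.

(ii) At every step, $\sum_i\chi_ih_i\le12r$. Indeed, $\chi_i=1$ implies $\sum_{j<i}h_j\le(2\sqrt r+\sqrt r)^2=9r$, and $h_i\le3\le3r$.

We now bound three contributions to $\operatorname{avg}\varphi_K(U)$.

**The anchors.** We always have $U\le\eta^{-n}$. The steps $y_r$ therefore contribute at most
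$$(J+1)K\big(1+n\ln(1/\eta)\big)/N\le\delta/4.$$
We exclude these steps from the next two cases.

**Steps assigned to $r_0$.** Apply Lemma 3 with the anchor $y_{r_0}$, the radius $r_0$, and
$$d=t',\qquad\xi_i=v_i,\qquad s_i=h_i+1/n.$$
Its hypotheses, including that of part (b), follow from (8) and (ii), since $12r_0+1\le13r_0\le t'/(8R)$.

By (i), $\sqrt U=\prod_i(1+\chi_i\xi_i)$ at the steps in question. If $Z\le8$, Lemma 2 gives
$$\varphi_K(U)\le U\le\big(|T|+2^{-t'/2}\big)^2.$$
If $Z>8$, it gives
$$\varphi_K(U)\le K(1+2t'Z)\le17Kt'(Z/8)^{t'}.$$
Both bounds are nonnegative at every step, so we may average them over the whole log. By Lemma 3 and Minkowski's inequality, the contribution is at most
$$\Big(\sqrt{1+2\cdot4^{-t'}}+2^{-t'/2}\Big)^2+34Kt'4^{-t'}. \tag{9}$$

**Steps assigned to a radius $r>r_0$.** At these steps, $A>r/2$. Put
$$\theta=\sqrt{\frac t{768Rr}}\le\frac12,\qquad z_r=8\sqrt{r/r_0}.$$
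The definition of $r_0$ gives $2t/\theta=r/(8z_r)$. Apply Lemma 3(a) with the anchor $y_r$, the radius $r$, and
$$d=t,\qquad\xi_i=\theta(v_i+h_i/2),\qquad s_i=4\theta^2h_i+\theta/n.$$
By (8), $|\mathbb E_i\xi_i|\le\theta/n$ and $\mathbb E_i\xi_i^2\le\theta^2(2h_i+h_i^2/2)\le4\theta^2h_i$. By (ii),
$$\sum_i\chi_is_i\le48\theta^2r+1=\frac t{16R}+1\le\frac t{8R}.$$
So the hypotheses hold.

For $z\ge0$, concavity gives $z^{2\theta}\le1+2\theta(z-1)$. Take $z=\sqrt{(1+h_i/2)u_i}$, which is at most $(1+h_i/2+u_i)/2$. This yields
$$\big((1+h_i/2)u_i\big)^\theta\le1+\xi_i.$$
Furthermore, $1+h/2\ge\exp(h/4)$ for $0\le h\le3$. We multiply over $i$ and use (i) and Lemma 2. At the steps in question, this gives
$$\ln U\le-\frac A2+\frac{2tZ}\theta\le-\frac r4+\frac r8\cdot\frac Z{z_r}.$$

If $Z\le z_r$, then $\varphi_K(U)\le\exp(-r/8)\le2^{-t}$. Such steps contribute at most $2^{-t}$ over all radii together.

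If $Z>z_r$, then $\varphi_K(U)\le Kr(Z/z_r)^t$. By Lemma 3(a), such steps contribute at most $2Kr\,4^{-t}(r_0/r)^{t/2}$ for the radius $r$.

Summing over $r=2^jr_0$ with $j\ge1$, and using $t\ge4$, the total contribution of the radii above $r_0$ is at most
$$2^{-t}+2Kr_0\,4^{-t}. \tag{10}$$

**Summation.** We have $r_0=O(t)$ and $2t\le t'=O(t)$. Hence (9) and (10) add up to $1+O(Kt\,2^{-t})$. For large $c_1$, this is at most $1+\delta/4$. Together with the anchors, we get $\operatorname{avg}\varphi_K(U)\le1+\delta/2$.

Finally, $p(x^\tau)/q_\tau(x^\tau)=(1+m\eta)^nU\le\exp(\delta/8)\,U$, and $\exp(\delta/8)(1+\delta/2)\le1+\delta$. □

### A.4. Proof of Theorem 1

Let $P=\sum_{j=1}^k\pi_jp^{(j)}$, where the $p^{(j)}$ are products. Put $\pi_j'=\pi_j+\varepsilon/(3k)$, so that $\sum_j\pi_j'=1+\varepsilon/3$. For $\alpha\ge\varepsilon$ we have $1/(\alpha\pi_j')\le K$.

We use the inequality $1+\ln z\le\varphi_1(z)$, subadditivity, and the identity $\varphi_1(\lambda z)=\lambda\varphi_{1/\lambda}(z)$. For every positive distribution $q$ and every $x$, they give
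$$1+\ln\frac{\alpha P(x)}{q(x)}\le\sum_j\varphi_1\Big(\frac{\alpha\pi_j'p^{(j)}(x)}{q(x)}\Big)\le\alpha\sum_j\pi_j'\,\varphi_K\Big(\frac{p^{(j)}(x)}{q(x)}\Big). \tag{11}$$

Assume (3), which holds with probability at least $1-1/N$. Take $\alpha=|C|/N$, and sum (11) over $\tau\in C$ with $q=q_\tau$ and $x=x^\tau$. The right side is nonnegative, so its sum may be extended to all steps. Proposition 1 gives
$$|C|+\sum_{\tau\in C}\ln\frac{\alpha P(x^\tau)}{q_\tau(x^\tau)}\le\alpha N(1+\varepsilon/3)(1+\delta)\le|C|(1+\varepsilon).$$
This is (1). The event (3) depends on neither $C$ nor $P$. □

### A.5. Proof of Theorem 2

Run the algorithm on the samples and return $q=\frac1N\sum_\tau q_\tau$. The probability of a prefix under $q$ is the average of its probabilities under the $q_\tau$. So the conditional distributions can be computed in time $N^{O(1)}$.

Given a product $p$, round each $p_i(a)$ up to a multiple of $\delta/(mn)$ and renormalize each factor. The result is a product $\tilde p$ with $p\le\exp(\delta)\tilde p$ pointwise. At most $(mn/\delta+2)^{mn}$ products $\tilde p$ arise in this way.

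For each of them, the numbers
$$\mathbb E_{x\sim\mu}\,\varphi_K\big(\tilde p(x)/q_\tau(x)\big)-\varphi_K\big(\tilde p(x^\tau)/q_\tau(x^\tau)\big)$$
form a martingale difference sequence. They are bounded in absolute value by $K(1+n\ln(2/\eta))$, because $q_\tau\ge(\eta/2)^n$. Since $N\ge N_0$, Azuma's inequality and a union bound show that, with probability at least $1-1/N$, their average is at most $\delta$ for every $\tilde p$.

Assume this event and (3). For $\lambda\ge0$, the function $z\mapsto\varphi_K(\lambda/z)$ is convex on $z>0$, since its derivative is $-\min(\lambda/z^2,K/z)$. Jensen's inequality and Proposition 1 now give, for every product $p$,
$$\mathbb E_\mu\,\varphi_K(p/q)\le\exp(\delta)(1+2\delta)\le1+4\delta\le1+\varepsilon/3.$$

Take the expectation of (11) under $\sigma$, and use $\alpha\sigma\le\mu$ on the right side. This yields
$$1+\mathbb E_\sigma\ln(\alpha P/q)\le(1+\varepsilon/3)^2\le1+\varepsilon.$$
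If $\mathrm{KL}(\sigma\|P)$ is finite, this is (2). Otherwise (2) is trivial. □
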